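# A Sharp Response-Rate Threshold for Interaction-Grounded Learning with Personalized Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

In Interaction-Grounded Learning (IGL) with personalized reward, a learner maximizes a hidden reward using feedback whose meaning varies from user to user. The guarantees of Zhang et al. (2024) rely on feedback for uniformly sampled actions. We determine how far this requirement can be relaxed. Suppose that users respond with an unknown probability of at least $p$, which may depend on the context and the action but not on the realized reward. With observable rewards, every $p>0$ allows sublinear regret. We show that personalized IGL instead has a critical response rate $p^\star$, and we compute it exactly for sparse rewards. At or below $p^\star$, every algorithm suffers linear regret, even with only two candidate reward functions and two candidate decoders. Above $p^\star$, a new algorithm based on pairwise tests has $O(\sqrt T)$ regret without modeling the response probabilities. For $K$ actions with total mean reward at most $\alpha$ and best mean reward at least $\theta$, we have $p^\star\sim\sqrt{(1-\theta)(\alpha-\theta)/(\theta K)}$ as $K\to\infty$. The same threshold governs off-policy learning from logs without recorded propensities.

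## 1 Introduction

Interaction-Grounded Learning (Xie et al., 2021) models systems that must optimize a reward they never see. In the personalized version (Maghakian et al., 2023), each user expresses satisfaction in her own way. Zhang et al. (2024) prove $\widetilde O(T^{2/3})$ regret for this problem under an identifiability assumption: the mean rewards of the $K$ actions sum to at most $\alpha<K/2$, and the largest is at least $\theta>\alpha/(K-\alpha)$. Their algorithms explore uniformly, predict the action from the feedback, and infer a reward when the chosen action has high posterior probability.

This method needs the action distribution *among the rounds that produce feedback* to be known in every context. A system that explores uniformly does not know this distribution if some users overlook some items more often than others. Neither does an analyst whose log has no propensities. In realizable contextual bandits this causes little trouble, since regression on the available rewards needs no propensities. In personalized IGL, the users who respond to an item may also be those who favor a particular way of responding, and this association can look like a reward. This leads to the following question:

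> *How far from uniform can the observed exploration be before IGL with personalized reward becomes impossible?*

**Contributions.** We answer this question with an explicit function $\alpha^\star(p)$ of the minimum response rate $p$, defined in Eq. (1).

In Section 3, we prove that regret is linear when $\alpha\ge\alpha^\star(p)$, provided that $\theta(1+p+p^2)\le1$. For all other $p,\theta<1$, it is linear when $\alpha\ge\alpha^\star(p)+\theta$. For sparse rewards the failure is complete: slightly below the critical rate, no learner can guarantee average reward above $O(1/\sqrt K)$, although the optimum is at least $\theta$.

In Section 4, we prove that $O(\sqrt T)$ regret is achievable whenever $\alpha<\alpha^\star(p)$, with no bias term from the unknown response probabilities. The main step is a sharp inequality on the total reward needed for two different decoders to explain the same data. All of these bounds have off-policy counterparts.

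For fixed $p$ and large $K$, the two directions together show that the condition $\frac{\alpha}{K-\alpha}<\theta$ must be replaced by
$$\frac{\alpha}{K-\alpha}<\frac{p^2}{1-\theta}\cdot\theta .$$
Thus the assumption of Zhang et al. (2024) remains sufficient for large $K$ when $p^2>1-\theta$, and is insufficient for every algorithm when $p^2<1-\theta$.

### 1.1 Related Work

**Interaction-Grounded Learning (IGL).** Xie et al. (2021, 2022) and Hu et al. (2024) study feedback that does not depend directly on the context. Maghakian et al. (2023) introduce personalization and the inverse kinematics approach. Their off-policy method uses recorded propensities, and they treat the absence of feedback as one more signal that is independent of the action given the context and reward. Zhang et al. (2024) is the closest work, and we use its model. Zhang et al. (2026) extend it to contextual MDPs, again learning the decoder from uniform actions. We know of no earlier guarantee or lower bound for personalized IGL with unknown response probabilities or propensities.

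**Missing data and confounding.** Our feedback is missing at random in the sense of Rubin (1976). Mahrooghi et al. (2024) study bandits with missing outcomes, where an outcome that is not missing is observed directly. Our reduction uses an idea of Robins and Ritov (1997): an unrestricted function of a rich covariate behaves like a hidden variable. Bounding the association that a hidden variable can create goes back to Cornfield et al. (1959), and the four response types in Eq. (2) are those of Balke and Pearl (1997). The new difficulty is that the learner does not know which observed variable is the outcome, so two such models must hold at once with their roles exchanged.

**Pairwise tests and online learning.** Estimation through tests between convex sets is due to Le Cam (1973) and Birgé (2006), and our reward comparison is a Scheffé-type test (Devroye and Lugosi, 2001). We aggregate tests with the Prod update (Cesa-Bianchi et al., 2007) and with importance-weighted exponential weights (Auer et al., 2002). Appel and Kosoy (2025) develop a general regret theory for models given by convex sets of distributions. Our main task is to determine when the required tests exist.

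## 2 Preliminary

**Problem setup.** There are $K\ge3$ actions. In round $t\in[T]$, the learner sees a context $x_t$ drawn independently from a distribution $\mathcal D$ and picks $a_t\in[K]$. The environment then generates a hidden reward $r_t\in\{0,1\}$ and feedback $y_t\in\mathcal Y$. The first three assumptions are those of Zhang et al. (2024).

**Assumption 1 (Feedback dependence).** The law of $y$ given $(x,a,r)$ depends only on $(x,r)$.

**Assumption 2 (Realizability).** The learner knows finite classes $\mathcal F$ and $\Phi$. They contain functions $f^\star:\mathcal X\times[K]\to[0,1]$ and $\phi^\star:\mathcal X\times\mathcal Y\to\{0,1\}$ with $\mathbb E[r\mid x,a]=f^\star(x,a)$ and $\phi^\star(x,y)=r$.

**Assumption 3 (Identifiability).** For every $x$, $\sum_a f^\star(x,a)\le\alpha$ and $\max_a f^\star(x,a)\ge\theta$. The constants are known and satisfy $0<\alpha<K/2$ and $\theta>\alpha/(K-\alpha)$.

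**Nonresponse.** We add one ingredient. Taking $p=1$ recovers the original model.

**Assumption 4 (Response rate).** Given $(x,a,r,y)$, the learner observes $y$ with probability $\rho(x,a)\in[p,1]$ and otherwise observes $\bot$. She knows $p\in(0,1]$ but not the function $\rho$.

**Regret.** Performance is measured by
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_a f^\star(x_t,a)-f^\star(x_t,a_t)\Big).$$

**Off-policy setting.** Here Assumptions 1–3 hold and no feedback is missing. The learner receives $n$ i.i.d. samples $(x,a,y)$ from an unknown logging policy $\mu$ with $\min_a\mu(a|x)\ge p\max_a\mu(a|x)$ for every $x$. She outputs a possibly randomized policy $\widehat\pi$, whose expected loss is
$$\mathrm{SubOpt}=\mathbb E\Big[\max_af^\star(x,a)-f^\star(x,\widehat\pi(x))\Big].$$

**The threshold.** Let $c$ be the smaller root of $c(1-c)=p\theta(1-\theta)$, so that $c\le\min\{p\theta,1-\theta\}$. Define
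$$\beta=\frac{p^2\theta}{1-\theta+p^2\theta},\qquad \beta'=\frac{p^2\theta}{1-\theta-c+2p^2\theta},$$
$$\alpha^\star(p)=\theta+\min\Big\{p\theta+(K-2)\beta,\ \ c+(K-2)\max\{\beta,\beta'\}\Big\}.\tag{1}$$
In particular, $\theta+(K-2)\beta\le\alpha^\star(p)\le2\theta+(K-2)\beta$.

**Other notations.** Operations on vectors are entrywise. For $f\in[0,1]^K$, write $f^{[1]}=f$ and $f^{[0]}=1-f$. Let $o(z)=z/(1-z)$, so that $o(\beta)=p^2o(\theta)$ when $\theta<1$. We use the convex cone
$$\mathcal C_p=\Big\{m\in\mathbb R_{\ge0}^K:\min_a m(a)\ge p\max_a m(a)\Big\}.$$

## 3 Lower Bounds

In this section, we construct populations of users that have different optimal actions but generate the same observations.

We start with an example for $p=1/3$ and $\theta=1/2$. In every context, the mean rewards are $(\frac12,\frac16,\frac1{10},\dots,\frac1{10})$. Each user has a fixed habit $z\in\{0,1\}$ and sends the feedback $(r,z)$.

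- One quarter of the users have $z=1$ and response probabilities $(\frac13,1,\frac13,\dots,\frac13)$.
- The others have $z=0$ and response probabilities $(\frac59,\frac13,1,\dots,1)$.

Given the action and a response, $z$ is independent of $r$, and its means are $(\frac16,\frac12,\frac1{10},\dots,\frac1{10})$. The habit therefore looks exactly like a reward that favors action 2.

### 3.1 Indistinguishable Populations

Fix vectors $f_1,\dots,f_M\in[0,1]^K$ and decoders $\phi_1,\dots,\phi_M$ on a finite set $\mathcal Y$. We regard them as functions that ignore the context, and they form $\mathcal F$ and $\Phi$.

A *population* for index $i$ is a finite set of user types. Type $z$ has a nonzero vector $m_{i,z}\in\mathcal C_p$ and sends the symbol $y_{i,z}(r)$ on reward $r$, where $\phi_i(y_{i,z}(r))=r$.

**Lemma 1.** *Suppose that*
$$Q(a,y)=\sum_z\sum_{r\in\{0,1\}}m_{i,z}(a)f_i^{[r]}(a)\,\mathbb 1\{y_{i,z}(r)=y\}\qquad\text{and}\qquad Z=\sum_z\|m_{i,z}\|_\infty$$
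*do not depend on $i$. For every learner, horizon $T$ and $\xi>0$, there is an instance satisfying Assumptions 1, 2 and 4, with $f^\star=f_i$ for some $i$, on which the expected average reward is at most*
$$\max_a\frac1M\sum_{i=1}^Mf_i(a)+\xi .$$
*In the off-policy setting, the same bound holds for the expected value of $\widehat\pi$, for every $n$.*

*Proof.* Let $\mathcal X=\mathbb N$ and let $\mathcal D$ be uniform on $[N]$, where $N\ge T^2/\xi$. Draw $i$ uniformly. Give each context an independent type $z$ with probability $\|m_{i,z}\|_\infty/Z$, and set $\rho(x,\cdot)=m_{i,z}/\|m_{i,z}\|_\infty$. Every outcome of these draws is an instance satisfying the three assumptions.

Couple this process with one that draws a fresh type in each round. They agree unless a context repeats, which has probability at most $\xi$. In the second process, action $a$ produces observation $y$ with probability $Q(a,y)/Z$, and $\bot$ otherwise, regardless of $i$, the context and the history. Hence each $a_t$ is independent of $i$. The bound therefore holds on average over instances, and so for one of them.

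For the off-policy setting, take $N\ge n^2/\xi$, draw types with probability proportional to $\|m_{i,z}\|_1$, and set $\mu(\cdot|x)=m_{i,z}/\|m_{i,z}\|_1$. With fresh types, the law of $(a,y)$ is proportional to $Q$, so $\widehat\pi$ is independent of $i$. ∎

### 3.2 Linear Regret below the Threshold

The two terms in Eq. (1) come from two constructions. In the first, the habit is a separate bit, as in the example. In the second, some dissatisfied users send the symbol that the competing decoder reads as satisfaction.

**Theorem 1.** *Let $p,\theta<1$ and $\delta=\frac14(1-p)\min\{\theta,1-\theta\}$. Suppose that either*

*(a) $\alpha\ge\alpha^\star(p)$ and $\theta(1+p+p^2)\le1$, or*

*(b) $\alpha\ge\alpha^\star(p)+\theta$.*

*Then there are classes with $|\mathcal F|=|\Phi|=2$ such that, for every learner and every $T$, some instance satisfying Assumptions 1–4 has $\mathrm{Reg}\ge\delta T$. Likewise, for every off-policy learner and every $n$, some instance has $\mathrm{SubOpt}\ge\delta$.*

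With more candidates, the learner loses almost all of the reward.

**Theorem 2.** *Fix $\theta<1$, $\alpha>\theta$ and $\varepsilon\in(0,1)$. Let $K$ be large enough and*
$$p\le(1-\varepsilon)\sqrt{\frac{(1-\theta)(\alpha-\theta)}{\theta K}}.$$
*There are classes of size $M=\Theta(\sqrt K)$ such that, for every learner and every $T$, the expected average reward is at most $2/M$ on some instance satisfying Assumptions 1–4. The same holds for the expected value of any off-policy learner's output.*

Both proofs are in Appendix A.

## 4 Methodology

In this section, we show that learning is possible whenever $\alpha<\alpha^\star(p)$. Under nonresponse, the posterior over actions is multiplied by the unknown vector $\rho(x,\cdot)$, so the inverse kinematics class of Zhang et al. (2024) need not contain it. We instead compare two candidates at a time. Section 4.1 constructs the comparison, and Sections 4.2 and 4.3 turn it into algorithms.

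### 4.1 Test Construction via Decoder Disagreement

#### 4.1.1 The Joint Law of Two Decoders

A *table* is a family $P=(P_{rs})_{r,s\in\{0,1\}}$ of vectors in $\mathbb R^K_{\ge0}$, not all zero. Its transpose is $P^\top_{rs}=P_{sr}$. We call $P$ *$p$-compatible with* $f\in[0,1]^K$ if there are $m_0,m_1,m_+,m_-\in\mathcal C_p$ with
$$\begin{aligned}P_{00}&=(1-f)(m_0+m_+),&\quad P_{01}&=(1-f)(m_1+m_-),\\ P_{10}&=f\,(m_0+m_-),& P_{11}&=f\,(m_1+m_+).\end{aligned}\tag{2}$$
The four vectors describe users for whom $s$ equals $0$, $1$, $r$ and $1-r$, respectively. The total $w=\sum_{r,s}P_{rs}$ then lies in $\mathcal C_p$.

Let $\mathcal T(f)$ be the set of compatible tables of total mass one. It is a compact convex set of distributions of $(a,r,s)$.

**Lemma 2.** *Fix a context $x$ and any decoder $\psi$. Draw $a$ from a distribution $\mu\in\mathcal C_p$, and let $r=\phi^\star(x,y)$ and $s=\psi(x,y)$. The law of $(a,r,s)$ belongs to $\mathcal T(f^\star(x,\cdot))$. The same holds for a uniform action conditioned on a response.*

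*Proof.* By Assumption 1, the numbers $u=\Pr[s=1\mid x,r=0]$ and $v=\Pr[s=0\mid x,r=1]$ are unchanged by conditioning on $a$. Take
$$m_0=(1-u)v\mu,\quad m_1=u(1-v)\mu,\quad m_+=(1-u)(1-v)\mu,\quad m_-=uv\mu .$$
For the last claim, take $\mu\propto\rho(x,\cdot)$. ∎

#### 4.1.2 Tables with Two Explanations

Two candidates can be confused if one table is compatible with the first and its transpose with the second. Our main lemma shows that this requires a large total reward.

**Lemma 3.** *Let $P$ be $p$-compatible with $f$ and let $P^\top$ be $p$-compatible with $g$. Suppose that $f(1)\ge\theta$, $g(2)\ge\theta$, and all entries of $P_{00},P_{01},P_{10}$ are positive. Then*
$$\frac12\sum_{a=1}^K\big(f(a)+g(a)\big)\ge\min\{\alpha^\star(p),K/2\}.$$

The proof is in Appendix B. Its central step shows that $f(a)+g(a)\ge\min\{2\beta,1\}$ for *every* action $a$, however the two decoders are correlated.

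#### 4.1.3 Constructing the Test

From now on, assume $\alpha<\alpha^\star(p)$ and let
$$\Delta=\min\{1,\ \alpha^\star(p)-\alpha,\ K/2-\alpha\}.$$

**Lemma 4.** *There is an absolute constant $C\ge 1$ such that the following holds with $\kappa=(p\theta\Delta/K)^C$. Let $f,g\in[0,1]^K$ each have sum at most $\alpha$, and suppose that $f(a)\ge\theta$ and $g(a')\ge\theta$ for some $a\ne a'$. Then there is $\tau:[K]\times\{0,1\}^2\to[-1,1]$ such that*
$$\begin{aligned}\mathbb E_P[\tau]&\ge\kappa\big(\mathbb E_P[\tau^2]+P(r\ne s)\big)&&\text{whenever }P\in\mathcal T(f),\\ -\mathbb E_P[\tau]&\ge\kappa\big(\mathbb E_P[\tau^2]+P(r\ne s)\big)&&\text{whenever }P^\top\in\mathcal T(g).\end{aligned}$$

The proof is also in Appendix B. The test favors the true candidate by an amount proportional to the probability that the decoders disagree. This gain will pay for the bias of comparing rewards through a wrong decoder.

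### 4.2 Off-Policy Algorithm

Discard the members of $\mathcal F$ that violate Assumption 3. Let $\mathcal H=\mathcal F\times\Phi$ and $L=\log|\mathcal H|$, and assume $|\mathcal H|\ge2$. For $h=(f,\phi)$, let $\pi_h$ be greedy for $f$, with a fixed rule for ties.

For $h=(f,\phi)$ and $h'=(g,\psi)$, we define two scores on a sample $(x_t,a_t,y_t)$. Both are zero if $\pi_h(x_t)=\pi_{h'}(x_t)$ or the feedback is missing. Otherwise, let $r=\phi(x_t,y_t)$ and $s=\psi(x_t,y_t)$, and set
$$\begin{aligned}\tau_t(h,h')&=\tau(a_t,r,s),\\ D_t(h,h')&=\tfrac12\,\mathrm{sign}\big(f(x_t,a_t)-g(x_t,a_t)\big)\big(r+s-f(x_t,a_t)-g(x_t,a_t)\big).\end{aligned}$$
Here $\tau$ is the test of Lemma 4 for $f(x_t,\cdot)$ and $g(x_t,\cdot)$. For the reversed pair we use the test $(a,r,s)\mapsto-\tau(a,s,r)$, which also satisfies the lemma. Both scores are then antisymmetric in $(h,h')$ and lie in $[-1,1]$.

> **Algorithm 1: Off-Policy IGL without Propensities**
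>
> Let $q_1$ be uniform on $\mathcal H$, and let $\eta=\min\{\kappa^2,\sqrt{L/n}\}$.
>
> For $t=1,\dots,n$, set $S_t=\frac\kappa2\tau_t+\eta D_t$ and $q_{t+1}(h)=q_t(h)\big(1+\mathbb E_{h'\sim q_t}S_t(h,h')\big)$.
>
> Output the policy that follows $\pi_h$ with $h\sim\frac1n\sum_{t=1}^nq_t$.

**Theorem 3.** *In the off-policy setting with $\alpha<\alpha^\star(p)$, Algorithm 1 has*
$$\mathrm{SubOpt}\le\frac{2K}{p}\left(3\sqrt{\frac Ln}+\frac{L}{\kappa^2n}\right).$$

The proof is in Appendix C. The distance to the threshold affects only the $1/n$ term.

### 4.3 On-Policy Algorithm

The on-policy algorithm compares decoders in rare uniform rounds and compares rewards in the remaining rounds.

> **Algorithm 2: On-Policy IGL with Nonresponse**
>
> Let $q_1$ be uniform on $\mathcal H$, $\gamma=\min\{\frac12,\kappa^{-1}\sqrt{KL/T}\}$ and $\eta=\gamma\kappa^2/K$. In round $t$, receive $x_t$ and do one of the following.
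>
> *With probability $\gamma$:* draw $a_t$ uniformly and set $q_{t+1}(h)=q_t(h)\big(1+\kappa\,\mathbb E_{h'\sim q_t}\tau_t(h,h')\big)$.
>
> *Otherwise:* let $\nu_t(a)=q_t\{h:\pi_h(x_t)=a\}$ and draw $a_t$ from $\mu_t=(1-K\eta)\nu_t+\eta$. Set
> $$\widehat D_t(h,h')=\frac{\mathbb 1\{a_t\in\{\pi_h(x_t),\pi_{h'}(x_t)\}\}}{\mu_t(a_t)}\,D_t(h,h'),$$
> $$q_{t+1}(h)\propto q_t(h)\exp\big(\eta\,\mathbb E_{h'\sim q_t}\widehat D_t(h,h')\big).$$

**Theorem 4.** *Under Assumptions 1–4 with $\alpha<\alpha^\star(p)$, Algorithm 2 has*
$$\mathrm{Reg}\le\frac{14}{p\kappa}\sqrt{KT\log(|\mathcal F||\Phi|)}.$$

The proof is in Appendix D. We note three special cases.

- If $p=1$, then $c=\min\{\theta,1-\theta\}$ and $\alpha^\star(1)\ge\min\{K\theta,K/2\}>\alpha$. The theorem thus covers the whole original model and lowers the exponent of $T$ from $2/3$ to $1/2$, at the cost of a larger polynomial in the other parameters.
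- If $\theta=1$, as in multi-label classification, then $\alpha^\star(p)\ge K-1$. Every positive response rate suffices.
- If the decoder is known, the same proof with $\gamma=0$ and $\eta=\sqrt{L/(KT)}$ gives regret $O(p^{-1}\sqrt{KT\log|\mathcal F|})$ for every $p>0$. The threshold is therefore caused by having to learn the decoder.

### 4.4 The Critical Response Rate

**Corollary 1.** *Let $\theta<1$ and $\alpha>\theta$ be as in Assumption 3. The equation $\alpha^\star(p)=\alpha$ has a unique solution $p^\star\in(0,1)$.*

1. *If $p>p^\star$, then $O(\sqrt T)$ regret and $O(1/\sqrt n)$ off-policy loss are achievable for all finite classes.*
2. *Suppose that $\theta\le1/3$ or $\alpha\le\theta(1-\theta)K/2$. If $p\le p^\star$, then some classes of size two have minimax regret $\Omega(T)$ and minimax off-policy loss $\Omega(1)$.*
3. *For fixed $\alpha$ and $\theta$, $p^\star\sim\sqrt{(1-\theta)(\alpha-\theta)/(\theta K)}$ as $K\to\infty$.*

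*Proof.* Each of $c,\beta,\beta'$ is continuous and strictly increasing in $p$. Also $\alpha^\star(0^+)=\theta<\alpha<\alpha^\star(1)$. This gives $p^\star$, and Theorems 3 and 4 give part 1.

For part 2, it suffices by Theorem 1(a) to check $\theta(1+p+p^2)\le1$. This is clear if $\theta\le1/3$. It also holds if $p\le1-\theta$, since then $\theta(1+p+p^2)\le1-p^3$. At $p=1-\theta$ we have $\theta\ge\beta\ge\frac45\theta(1-\theta)$, so
$$\alpha^\star(1-\theta)\ge(K-1)\beta\ge\theta(1-\theta)K/2 .$$
The second hypothesis therefore gives $p^\star\le1-\theta$.

For part 3, the bound $(K-2)\beta\le\alpha$ forces $p^\star\to0$. Eq. (1) then reads
$$\alpha-\theta=O(p^\star)+(1+O(p^\star))\,(K-2)(p^\star)^2\,\frac{\theta}{1-\theta}.\qquad∎$$

For example, $K=10$, $\theta=1/2$ and $\alpha=2$ give $p^\star\approx0.44$. Theorem 1(a) applies at this value, so it is the exact threshold.

**Limitations.** When $\theta(1+p+p^2)>1$, we locate the critical value of $\alpha$ only within an additive $\theta$. The lower bounds use many more than $T^2$ contexts and assume no model for $\rho$. We have not optimized the exponent $C$. Our algorithms enumerate pairs in $\mathcal H$, so the upper bounds are statistical and make no claim of oracle efficiency.

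## A Proofs in Section 3

We give two constructions that satisfy the hypothesis of Lemma 1. In both, the vectors $m_{i,z}$ for different $i$ agree up to permuting actions and types, so $Z$ does not depend on $i$.

**Construction A.** Let $d=\max\{p\theta,\,1-(1-\theta)/p\}<\theta$, and set
$$f_1=(\theta,d,\beta,\dots,\beta),\qquad f_2=(d,\theta,\beta,\dots,\beta).$$
Let $\mathcal Y=\{0,1\}^2$ and $\phi_i(y)=y_i$. Put $w=(1,1,W,\dots,W)$ with $W=p\theta+(1-\theta)/p$. For $z\in\{0,1\}$, define
$$m_{1,z}=wf_2^{[z]},\quad y_{1,z}(r)=(r,z),\qquad m_{2,z}=wf_1^{[z]},\quad y_{2,z}(r)=(z,r).$$
Since $W\beta=p\theta$ and $W(1-\beta)=(1-\theta)/p$, we have
$$m_{1,1}=(d,\theta,p\theta,\dots,p\theta),\qquad m_{1,0}=\Big(1-d,\,1-\theta,\,\tfrac{1-\theta}p,\dots,\tfrac{1-\theta}p\Big).$$
Both lie in $\mathcal C_p$ by the choice of $d$. For both indices, $Q(\cdot,y)=wf_1^{[y_1]}f_2^{[y_2]}$.

If $W\ge1$, then $\beta\le p\theta$. If $W<1$, then $1-\beta>(1-\theta)/p$. In either case $\beta\le d$.

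**Construction B.** Let $2\le M\le K$. Choose $d$ such that $e=1-\theta-(M-1)d>0$ and
$$p\theta\le\frac{d(1-d)}{1-\theta}\le\theta,\qquad 1\le\frac{1-d}{1-\theta}\le\frac1p,\qquad d\ge p\theta\ \text{ if }M\ge3.\tag{3}$$
Let $b=p^2\theta/(e+Mp^2\theta)$. For $i\in[M]$, let $f_i$ equal $\theta$ at action $i$, $d$ on $[M]\setminus\{i\}$, and $b$ elsewhere. Put $f_0=1-\sum_{i=1}^Mf_i$, which is positive. Let $w$ equal $1-d$ on $[M]$ and $p\theta(1-b)/b$ elsewhere.

Take $\mathcal Y=\{0,\dots,M\}$ and $\phi_i(y)=\mathbb 1\{y=i\}$. Population $i$ has the types $z\in\mathcal Y\setminus\{i\}$, with
$$m_{i,z}=\frac{wf_z}{1-f_i},\qquad y_{i,z}(1)=i,\qquad y_{i,z}(0)=z.$$
For $z\ne0$, the entries of $m_{i,z}$ take the values $\theta$, $\frac{d(1-d)}{1-\theta}$, $p\theta$ and, if $M\ge3$, $d$. The entries of $m_{i,0}$ take the values $e$, $e\frac{1-d}{1-\theta}$ and $e/p$. By Eq. (3), all these vectors lie in $\mathcal C_p$. Since $\sum_{z\ne i}m_{i,z}=w$, we get $Q(\cdot,y)=wf_y$ for every $i$ and $y$.

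**Proof of Theorem 1.** It suffices to find two vectors from one construction that have sums at most $\alpha$ and satisfy $(f_1+f_2)/2\le\theta-2\delta$. Each has an entry equal to $\theta$, so Lemma 1 with $\xi=\delta$ then gives the theorem.

In Construction A, we have $(f_1+f_2)/2\le(\theta+d)/2\le\theta-2\delta$. The sums equal $\theta+d+(K-2)\beta\le\alpha^\star(p)+\theta$, which proves (b).

Under (a), $\theta(1+p)\le1$, and hence $d=p\theta$. Construction A therefore also handles the case where the first term in Eq. (1) attains the minimum.

For the second term, use Construction B with $M=2$ and $d=c$. Then $e=1-\theta-c>0$ and $b=\beta'$, so the sums are at most $\alpha^\star(p)$. The condition $\theta(1+p+p^2)\le1$ gives
$$p^2\theta\le\tfrac13\qquad\text{and}\qquad p^2\theta(1-p^2\theta)\le p\theta(1-\theta).$$
Hence $p^2\theta\le c\le p\theta$. Eq. (3) follows, because $\frac{c(1-c)}{1-\theta}=p\theta$ and $\frac{1-c}{1-\theta}=\frac{p\theta}c$. Finally,
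$$o(2b)=\frac{2p^2\theta}e\le\frac{\theta+c}e=o(\theta+c),$$
so $(f_1+f_2)/2\le(\theta+c)/2\le\theta-2\delta$. ∎

**Proof of Theorem 2.** An instance that is valid for $p$ is valid for every smaller value, so assume that $p$ equals the stated bound. Fix $\chi\in(0,1-\theta)$ small enough that
$$\chi+(1-\varepsilon)^2(\alpha-\theta)\frac{1-\theta}{1-\theta-\chi}\le\alpha-\theta .$$
Use Construction B with $d=p\theta$ and $M=\lfloor\chi/p\rfloor=\Theta(\sqrt K)$. For large $K$, we have $3\le M\le K$ and $p\le1-\theta$, which implies Eq. (3). Since $e\ge1-\theta-\chi$, each $f_i$ has sum at most
$$\theta+\chi+\frac{Kp^2\theta}{1-\theta-\chi}\le\alpha .$$
As $\sum_{i=1}^Mf_i\le1$ entrywise, Lemma 1 with $\xi=1/M$ completes the proof. ∎

## B Proofs in Section 4.1

### B.1 Proof of Lemma 3

In this proof, subscripts on $f,g,u,v,u',v',\sigma$ denote actions. The positivity hypothesis gives $0<f,g<1$, so $\theta<1$.

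For each action, normalize the table to a distribution of $(r,s)$ and define
$$u=\Pr[s=1|r=0],\quad v=\Pr[s=0|r=1],\quad u'=\Pr[r=1|s=0],\quad v'=\Pr[r=0|s=1].$$
These four vectors are positive, as are $1-u$ and $1-u'$. Computing each cell in two ways gives
$$\begin{aligned}(1-f)u&=gv',&\quad (1-f)(1-u)&=(1-g)(1-u'),\\ fv&=(1-g)u',& f(1-v)&=g(1-v').\end{aligned}\tag{4}$$
Consequently,
$$o(f)o(g)=\frac uv\cdot\frac{u'}{v'},\qquad o(g)=o(u)\frac{1-u'}{v'},\qquad o(f)=o(u')\frac{1-u}{v}.\tag{5}$$
Let $\sigma=u+v-1$ and $\sigma'=u'+v'-1$. They have the same sign at each action, since $f(1-f)\sigma=g(1-g)\sigma'=-\mathrm{Cov}(r,s)$.

By Eq. (2),
$$wu=m_1+m_-,\quad wv=m_0+m_-,\quad w(1-u)=m_0+m_+,\quad w(1-v)=m_1+m_+ .$$
These vectors lie in $\mathcal C_p$, as do their primed versions. We obtain the following *ratio rule*: if $X$ and $Y$ are nonzero vectors among $u,v,u',v'$ and their complements, then
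$$X_j/Y_j\ge p^2X_k/Y_k\qquad\text{for all }j,k.\tag{6}$$

**Step 1: a one-sided inequality.** We claim that if $\min_j u_j/v_j\le1$, then
$$\frac{u_j}{v_j}\ge p^2o(u_k)\min\Big\{1,\frac{1-u_i}{v_i}\Big\}\qquad\text{for all }i,j,k.\tag{7}$$
It suffices to treat the minimizing $j$, for which $m_1(j)\le m_0(j)$. Let overlines and underlines denote the largest and smallest entries of a vector. The map $t\mapsto(A+t)/(B+t)$ is nondecreasing when $A\le B$. Therefore
$$\frac{u_j}{v_j}=\frac{m_1(j)+m_-(j)}{m_0(j)+m_-(j)}\ge\frac{\underline m_1+\underline m_-}{\overline m_0+\underline m_-}=\frac{\underline m_1+\underline m_-}{\overline m_0+\overline m_+}\cdot\frac{\overline m_0+\overline m_+}{\overline m_0+\underline m_-}.$$
The first factor is at least $p^2o(u_k)$, because all four vectors lie in $\mathcal C_p$. The second is at least $1$ if $\overline m_+\ge\underline m_-$. Otherwise, by the same monotonicity, it is at least
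$$\frac{m_0(i)+\overline m_+}{m_0(i)+\underline m_-}\ge\frac{1-u_i}{v_i}.$$
This proves the claim. Its primed version holds by symmetry.

**Step 2: a bound at every action.** Let $\omega=\min\{1,p^2o(\theta)\}$. We show that
$$o(f_j)o(g_j)\ge\omega^2\qquad\text{for all }j.\tag{8}$$
Suppose first that $f_i,g_i\ge\theta$ for some $i$. By Eq. (4), $u/v'=g/(1-f)$ and $u'/v=f/(1-g)$. Both are at least $o(\theta)$ at $i$, so Eqs. (5) and (6) give Eq. (8). We may therefore assume that $g_1<f_1$ and $f_2<g_2$.

*Case 1: $\sigma_i\le0$ for some $i$.* We have $g=u-f\sigma$. If $\sigma_2\ge0$, then $g_2\le u_2$. If $\sigma_2<0$, then $g_2\le u_2-g_2\sigma_2$, that is, $g_2\le u_2/(u_2+v_2)$. In either case,
$$o(\theta)\le\max\{o(u_2),\,u_2/v_2\}.$$
If $\min_ju_j/v_j\le1$, then Eq. (7) gives $u/v\ge p^2o(u_2)$, and Eq. (6) gives $u/v\ge p^2u_2/v_2$. Otherwise $u/v>1$. So $u/v\ge\omega$ in both situations. The symmetric argument at action 1 gives $u'/v'\ge\omega$, and Eq. (5) yields Eq. (8).

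*Case 2: $\sigma>0$ everywhere, and both $u/v$ and $u'/v'$ have an entry at most $1$.* Multiply Eq. (7) for $(k,i)=(2,1)$ by its primed version for $(k,i)=(1,2)$. By Eq. (5),
$$o(f_j)o(g_j)\ge p^4\,o(u_2)\frac{1-u_1}{v_1}\,o(u_1')\frac{1-u_2'}{v_2'}=p^4o(g_2)o(f_1)\ge\omega^2 .$$

*Case 3: $\sigma>0$ everywhere and, without loss of generality, $u>v$ everywhere.* Then $1-v>1-u>0$, and
$$o(g)=\frac{(1-v)+(1-f)\sigma}{(1-u)+f\sigma}.$$
If $f_1\le1/2$, this would give $g_1>1/2\ge f_1$, a contradiction. So $f_1>1/2$, and hence $o(g_1)\le(1-v_1)/(1-u_1)$.

By Eq. (4), $o(f)\frac{1-v}{1-u}=o(g)\frac{1-v'}{1-u'}$. It follows that $\frac{1-v_1'}{1-u_1'}\ge o(f_1)\ge o(\theta)$. The ratio rule now gives $\frac{1-v'}{1-u'}\ge\omega$ everywhere. Since $\sigma'>0$ and $\omega\le1$,
$$\frac{u'}{v'}=\frac{1-v'+\sigma'}{1-u'+\sigma'}\ge\omega .$$
Together with $u/v>1$, this proves Eq. (8).

Now let $b=(f_j+g_j)/2$. If $b<1/2$, then $o(f_j)o(g_j)=\frac{f_jg_j}{1-2b+f_jg_j}\le o(b)^2$. So Eq. (8) implies
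$$(f_j+g_j)/2\ge\min\{\beta,1/2\}\qquad\text{for all }j.\tag{9}$$
This proves the lemma when $\beta\ge1/2$. Assume from now on that $\beta<1/2$.

**Step 3: the two distinguished actions.** By Eq. (2), $P_{11}$ is either positive everywhere or zero everywhere.

If it is positive, then $f/g=(1-v')/(1-v)$. The ratio rule gives $f_2g_1\ge p^2f_1g_2\ge p^2\theta^2$, so $(f_2+g_1)/2\ge p\theta$. Using Eq. (9) for $j\ge3$, we get
$$\tfrac12\sum_j(f_j+g_j)\ge\theta+p\theta+(K-2)\beta .$$

If $P_{11}=0$, then $v=v'=1$. Let $c_1=(1-\theta)u_1$, $c_2=(1-\theta)u_2'$ and $\bar c=(c_1+c_2)/2$. Since $f+g=1-(1-f)(1-u)=1-(1-g)(1-u')$,
$$f_1+g_1\ge\theta+c_1,\qquad f_2+g_2\ge\theta+c_2 .$$
By Eq. (5),
$$o(u_2)\ge\frac{\theta}{1-\theta-c_2},\qquad o(u_1')\ge\frac\theta{1-\theta-c_1}.\tag{10}$$
Equivalently, $u_2\ge\theta/(1-c_2)$ and $u_1'\ge\theta/(1-c_1)$. The ratio rule for $u/u'$ gives $u_1u_2'\ge p^2u_2u_1'$. Hence
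$$c_1c_2(1-c_1)(1-c_2)\ge p^2\theta^2(1-\theta)^2 .$$
By the AM-GM inequality, $\bar c(1-\bar c)\ge p\theta(1-\theta)$, so $\bar c\ge c$.

For every $j$, the ratio rule, Eq. (10) and convexity give
$$o(f_j+g_j)=o(u_j)+o(u_j')\ge p^2\big(o(u_2)+o(u_1')\big)\ge\frac{2p^2\theta}{1-\theta-\bar c}\ge\frac{2p^2\theta}{1-\theta-c}.$$
Thus $(f_j+g_j)/2\ge\beta'$. Combining this with Eq. (9), we get
$$\tfrac12\sum_j(f_j+g_j)\ge\theta+c+(K-2)\max\{\beta,\beta'\}.\qquad∎$$

### B.2 Proof of Lemma 4

Relabel the actions so that $f(1),g(2)\ge\theta$. Let $\Lambda=K/(p\theta\Delta)\ge3$ and $\zeta=\Lambda^{-C_1}$, where $C_1$ is a sufficiently large absolute constant. We prove the lemma with $\kappa=\zeta^7/8$. Any smaller $\kappa$ also works, so we may take $C=7C_1+2$.

**Close vectors: $\|f-g\|_\infty\le\zeta$.** We may assume that $\zeta\le p^2\Delta/(4K)$. We have $f(1)+f(2)\ge2\theta-\zeta$ and $\alpha\le2\theta+(K-2)\beta-\Delta$. Hence, for some $j\ge3$,
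$$f(j),g(j)\le\beta-\frac{\Delta}{2K},\qquad\text{while}\qquad f(1),g(1)\ge\theta-\zeta.\tag{11}$$
Let $\lambda=p/(1-\theta+p^2\theta)\le1/p$, so that $\lambda p\theta=\beta$ and $\lambda(1-\theta)=p(1-\beta)$. Define
$$\tau(a,r,s)=p\,(r-s)\big(\lambda\mathbb 1\{a=1\}-\mathbb 1\{a=j\}\big).$$
For $P\in\mathcal T(f)$, write Eq. (2) as $P_{rs}=f^{[r]}A_{rs}$ with $A_{rs}\in\mathcal C_p$. Then
$$\frac{\mathbb E_P[\tau]}p\ge\|A_{10}\|_\infty\big(\lambda pf(1)-f(j)\big)+\|A_{01}\|_\infty\big(p(1-f(j))-\lambda(1-f(1))\big).$$
By Eq. (11), both coefficients are at least $p\Delta/(4K)$. Hence
$$\mathbb E_P[\tau]\ge\frac{p^2\Delta}{4K^2}P(r\ne s).$$
Since $\mathbb E_P[\tau^2]\le P(r\ne s)$, the first inequality of the lemma follows. The second follows in the same way, because $-\mathbb E_P[\tau]=\mathbb E_{P^\top}[\tau]$ and Eq. (11) also holds for $g$.

**Distant vectors: $\|f-g\|_\infty>\zeta$.** We claim that
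$$\|P-P'\|_1>\zeta^7\qquad\text{whenever }P\in\mathcal T(f)\text{ and }P'^\top\in\mathcal T(g).\tag{12}$$
Given the claim, the minimax theorem provides a function $\ell$ with values in $[-1,1]$ such that $\mathbb E_P[\ell]-\mathbb E_{P'}[\ell]\ge\zeta^7$ for all such pairs. Subtract the midpoint of $\min_P\mathbb E_P[\ell]$ and $\max_{P'}\mathbb E_{P'}[\ell]$, and divide by two. The resulting $\tau$ satisfies $|\tau|\le1$, $\mathbb E_P[\tau]\ge\zeta^7/4$ and $\mathbb E_{P'}[\tau]\le-\zeta^7/4$. This suffices, since $\mathbb E_P[\tau^2]+P(r\ne s)\le2$.

Suppose now that Eq. (12) fails for some $P,P'$. Write $O^*(X)$ for a quantity of absolute value at most $\Lambda^{C_0}X$, where $C_0$ is an absolute constant *independent of $C_1$*. Write $X\gtrsim Y$ for $X\ge\Lambda^{-C_0}Y$.

Write $P_{rs}=f^{[r]}A_{rs}$ and $P'_{rs}=g^{[s]}B_{rs}$, where $A_{rs},B_{rs}\in\mathcal C_p$ have entries at most $1$. The totals $w$ and $w'$ have entries at least $p/K$. Hence
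$$\widehat g:=(P_{01}+P_{11})/w=g+O^*(\zeta^7).$$
Call a cell $rs$ *heavy* if $\|P_{rs}\|_\infty\ge p\zeta/(2K)$. For a heavy cell, $A_{rs},B_{rs}\gtrsim\zeta$ at every action.

We have $P_{00}-P_{11}=w(1-f-\widehat g)$ and $\sum_a(1-f(a)-g(a))\ge2\Delta$, so cell $00$ is heavy. Also $P_{01}-P_{10}=w(\widehat g-f)$, so at least one of the cells $01$ and $10$ is heavy.

*Case 1: exactly one of them is heavy.* Say it is $01$; the other case is symmetric. Then $g\ge f-\zeta$. With $R=A_{01}/B_{01}$, we have $g=(1-f)R+O^*(\zeta^6)$ and $R(a)\ge p^2R(1)$. Therefore, for every $a$,
$$(1-f(1))\,g(a)\ge p^2g(1)(1-f(a))-O^*(\zeta).$$
Substituting $f(1)\ge\theta$, $g(1)\ge\theta-\zeta$ and $f(a)\le g(a)+\zeta$ gives
$$(1-\theta)g(a)\ge p^2\theta(1-g(a))-O^*(\zeta).$$
Thus $g(a)\ge\beta-O^*(\zeta)$, and
$$\alpha\ge\sum_ag(a)\ge2\theta+(K-2)\beta-O^*(\zeta)\ge\alpha+\Delta-O^*(\zeta).$$
This is a contradiction for large $C_1$.

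*Case 2: both are heavy.* Each heavy cell satisfies
$$f^{[r]}\ge g^{[s]}B_{rs}-\zeta^7,\qquad g^{[s]}\ge f^{[r]}A_{rs}-\zeta^7 .$$
The cells $10$, $00$ and $01$ link consecutive terms of the list $f,\ 1-g,\ 1-f,\ g$. At each action, every term is within two links of a term that is at least $1/2$. So all four vectors are $\gtrsim\zeta^2$.

We construct a table $\widetilde P$ that satisfies the hypotheses of Lemma 3 with vectors $\widetilde f,\widetilde g$ and parameters $\widetilde p\le p$, $\widetilde\theta\le\theta$, all within $O^*(\zeta)$ of the originals.

*(i) Suppose that $\|P_{11}\|_\infty\le\zeta^3$.* Let $\widetilde P$ be $P$ with cell $11$ set to zero. Its marginals are
$$\widetilde f=\frac{P_{10}}{w-P_{11}}=f+O^*(\zeta^3),\qquad \widetilde g=\frac{P_{01}}{w-P_{11}}=g+O^*(\zeta^3).$$
Eq. (2) holds for $\widetilde P$ and $\widetilde f$ with $m_1=m_+=0$ and
$$m_0=\frac{P_{00}}{1-\widetilde f}=(1+O^*(\zeta))A_{00},\qquad m_-=\frac{P_{01}}{1-\widetilde f}=(1+O^*(\zeta))A_{01}.$$
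These vectors lie in $\mathcal C_{\widetilde p}$ for some $\widetilde p=p-O^*(\zeta)$. The same argument applies to $\widetilde P^\top$, since $P_{r0}/(1-\widetilde g)=(1+O^*(\zeta))B_{r0}$.

*(ii) Suppose that $\|P_{11}\|_\infty>\zeta^3$.* Take $\widetilde P=P$, $\widetilde f=f$ and $\widetilde g=\widehat g$. Only the compatibility of $P^\top$ needs proof. Eq. (2) for $P'^\top$ gives
$$B_{00}=m_0'+m_+',\quad B_{10}=m_1'+m_-',\quad B_{01}=m_0'+m_-',\quad B_{11}=m_1'+m_+',$$
and all four sums are $\gtrsim\zeta^3$. Hence, in one of the pairs $\{m_0',m_1'\}$ and $\{m_+',m_-'\}$, both vectors are $\gtrsim\zeta^3$ at action 1, and therefore at every action.

Subtract the constant $\zeta^4$ from both vectors of that pair, and add it to both vectors of the other pair. This preserves every $B_{rs}$. All four vectors now have entries at least $\zeta^4$ and lie in $\mathcal C_{p-O^*(\zeta)}$.

Let $E_{rs}=P_{rs}/\widehat g^{[s]}-B_{rs}=O^*(\zeta^5)$. These errors satisfy
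$$E_{00}+E_{10}=E_{01}+E_{11}=w-w'.$$
Add $E_{00}$ to $m_0'$, $E_{11}$ to $m_1'$, and $E_{10}-E_{11}$ to $m_-'$. The new vectors satisfy Eq. (2) for $P^\top$ and $\widehat g$. Each entry has changed by a factor $1+O^*(\zeta)$, so they lie in $\mathcal C_{\widetilde p}$ for some $\widetilde p=p-O^*(\zeta)$.

In both (i) and (ii), the cells $00,01,10$ are positive, so Lemma 3 applies. The denominators of $\beta$ and $\beta'$ are at least $p^2\theta$, and $c=\frac12\big(1-\sqrt{1-4p\theta(1-\theta)}\big)$ is $\frac12$-Hölder in $(p,\theta)$. Replacing $(p,\theta)$ by $(\widetilde p,\widetilde\theta)$ therefore changes $\alpha^\star$ by $O^*(\sqrt\zeta)$. We conclude that
$$\alpha\ge\min\{\alpha^\star(p),K/2\}-O^*(\sqrt\zeta)\ge\alpha+\Delta-O^*(\sqrt\zeta).$$
This is again a contradiction for large $C_1$, which proves Eq. (12). ∎

## C Proofs in Section 4.2

Let $h^\star=(f^\star,\phi^\star)$. For $h'=(g,\psi)$, define
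$$G_t(h')=f^\star(x_t,\pi_{h^\star}(x_t))-f^\star(x_t,\pi_{h'}(x_t)).$$
If the two greedy actions coincide, then $G_t(h')$ and both scores vanish. Suppose that they differ. Since $\pi_{h'}$ is greedy for $g$,
$$G_t(h')\le\sum_{a\in\{\pi_{h^\star}(x_t),\,\pi_{h'}(x_t)\}}|f^\star(x_t,a)-g(x_t,a)|.\tag{13}$$
Given $x_t$, the action $a$ and a response, the mean of $r=\phi^\star(x_t,y_t)$ is $f^\star(x_t,a)$. Writing $r+s=2r+(s-r)$, we get
$$\mathbb E[D_t(h^\star,h')\mid x_t,a,\text{response}]\ge\tfrac12|f^\star(x_t,a)-g(x_t,a)|-\tfrac12\Pr[r\ne s\mid x_t,a].\tag{14}$$
Below, $\mathbb E_t$ conditions on the past and on $x_t$, and $R_t=\mathbb E_{h'\sim q_t}G_t(h')$.

**Proof of Theorem 3.** Since $\kappa\le1/2$, we have $|S_t|\le1/2$. Antisymmetry gives $\mathbb E_{h,h'\sim q_t}S_t(h,h')=0$, so each $q_t$ is a probability distribution. Jensen's inequality and the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give
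$$\log\frac{q_{t+1}(h^\star)}{q_t(h^\star)}\ge\mathbb E_{h'\sim q_t}\big[S_t(h^\star,h')-S_t(h^\star,h')^2\big].$$
Fix $h'$ with a different greedy action, and let $P$ be the law of $(a_t,r,s)$ given $x_t$. We have $\mu(a|x_t)\ge p/K$ and $S_t^2\le\kappa^2\tau_t^2/2+2\eta^2$. Lemmas 2 and 4 and Eqs. (13) and (14) then give
$$\begin{aligned}\mathbb E_t[S_t-S_t^2]&\ge\frac{\kappa^2}2P(r\ne s)+\frac{\eta p}{2K}G_t(h')-\frac\eta2P(r\ne s)-2\eta^2\\&\ge\frac{\eta p}{2K}G_t(h')-2\eta^2,\end{aligned}$$
where the last step uses $\eta\le\kappa^2$. The final bound also holds when the greedy actions coincide.

Summing over $t$ and using $\log(q_{n+1}(h^\star)/q_1(h^\star))\le L$, we obtain
$$\mathrm{SubOpt}=\frac1n\sum_{t=1}^n\mathbb E[R_t]\le\frac{2K}p\Big(\frac L{\eta n}+2\eta\Big).$$
The equality holds because $x_t$ is independent of $q_t$. Substituting $\eta$ completes the proof. ∎

## D Proofs in Section 4.3

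**Proof of Theorem 4.** If $\kappa^{-1}\sqrt{KL/T}>1/2$, the claimed bound exceeds $T$. So assume that $\gamma=\kappa^{-1}\sqrt{KL/T}\le1/2$. Then $\eta=\kappa\sqrt{L/(KT)}$ and $K\eta\le1/2$.

For $h'=(g,\psi)$, define
$$\mathrm{dis}_t(h')=\mathbb 1\{\pi_{h'}(x_t)\ne\pi_{h^\star}(x_t)\}\cdot\frac1K\sum_a\rho(x_t,a)\Pr[\phi^\star(x_t,y)\ne\psi(x_t,y)\mid x_t,a],$$
and let $d_t=\mathbb E_{h'\sim q_t}\mathrm{dis}_t(h')$.

**Uniform rounds.** As in Appendix C, the update preserves total mass. The score vanishes without a response. Given a response, Lemmas 2 and 4 apply. Conditioned on a uniform round, we therefore have
$$\mathbb E_t\log\frac{q_{t+1}(h^\star)}{q_t(h^\star)}\ge\mathbb E_{h'\sim q_t}\mathbb E_t\big[\kappa\tau_t(h^\star,h')-\kappa^2\tau_t(h^\star,h')^2\big]\ge\kappa^2d_t .$$

**Other rounds.** Let $Y(h)=\mathbb E_{h'\sim q_t}\widehat D_t(h,h')$. We have $|\eta Y|\le1$ because $\mu_t\ge\eta$, and $\mathbb E_{h\sim q_t}Y(h)=0$ by antisymmetry. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
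$$\log\frac{q_{t+1}(h^\star)}{q_t(h^\star)}\ge\eta Y(h^\star)-\eta^2\,\mathbb E_{h,h'\sim q_t}\widehat D_t(h,h')^2 .$$
Conditioned on a round of this kind, Eqs. (13) and (14) and $\rho\ge p$ give
$$\mathbb E_tY(h^\star)\ge\frac p2R_t-\frac K2d_t .$$
Moreover,
$$\mathbb E_t\,\mathbb E_{h,h'\sim q_t}\widehat D_t(h,h')^2\le\sum_a\frac{2\nu_t(a)}{\mu_t(a)}\le4K .$$

**Combining the rounds.** Summing over $t$ gives
$$L\ge\sum_{t=1}^T\mathbb E\Big[\gamma\kappa^2d_t+(1-\gamma)\Big(\frac{\eta p}2R_t-\frac{\eta K}2d_t-4K\eta^2\Big)\Big].$$
Since $\gamma\kappa^2=K\eta$, the total coefficient of $d_t$ is nonnegative. Using $1-\gamma\ge1/2$, we obtain
$$\sum_{t=1}^T\mathbb E[R_t]\le\frac{4L}{p\eta}+\frac{8K\eta T}{p}.$$
In each round, the action is drawn from $\nu_t$ except with probability at most $\gamma+K\eta$, and a draw from $\nu_t$ has expected regret $R_t$. Hence
$$\mathrm{Reg}\le\frac{4L}{p\eta}+\frac{8K\eta T}p+(\gamma+K\eta)T\le\frac{14}{p\kappa}\sqrt{KTL}.\qquad∎$$
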